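# Re-pairing numerators and denominators in generalized linear fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A product of powers of linear ratios does not change when its denominators are redistributed among its numerators, but its termwise relaxation does. We ask how good the best redistribution is. We consider the logarithm of one product, on the polytope defined by the ranges of its affine functions and of their pairwise ratios, and we compare maximum errors. First, one transportation problem gives a pairing whose standard linear relaxation has at most 120 times the error of the convex hull of the graph, for any number of ratios, exponents and ranges. For equal exponents, this pairing is a permutation of the denominators. Second, by pairing numerators with higher powers of denominators, we obtain a hybrid of secants and conic terms. If the ranges are centered on a logarithmic scale, its error is at most twice that of the convex envelope, and the factor tends to one as the numerator ranges shrink. Third, without centering, the strongest two-variable relaxation loses a worst-case factor of exact order $N$ against the convex envelope, where $N$ is the number of affine functions.

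**Keywords:** generalized linear fractional programs; hybrid relaxation; convex envelope; transportation problem; error bounds

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

We study relaxations of the generalized linear fractional program

$$\text{GLFP}:\quad \min_{x\in\chi}\ f(x)=\sum_{i=1}^p\delta_i\prod_{j=1}^{T_i}\left(\frac{c_{ij}^\top x+e_{ij}}{d_{ij}^\top x+f_{ij}}\right)^{\alpha_{ij}},$$

where $\chi$ is a nonempty polytope on which all numerators and denominators are positive. After inverting ratios if necessary, all $\alpha_{ij}$ are positive.

Branch-and-bound methods for this problem take the logarithm of each product and relax its terms separately. Jiao and Shang [2] linearized exponentials and logarithms. Gao and Zhang [3] and Jiao, Li and Shang [4] used envelopes of bilinear terms [5, 6] and branched in an outcome space. Hou and Liu [7] used second-order cones. Jing, Gao and Huang [1] combined envelopes and cones, and asked whether such a hybrid does better.

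The relaxation in [1] treats each ratio as it is written. However, $(n_1/d_1)(n_2/d_2)$ is also $(n_1/d_2)(n_2/d_1)$. This suggests a question: *which numerator should be placed over which denominator, and how close does the best choice come to convexifying the whole product?*

The closest earlier results concern polynomials. Speakman and Lee [8] ranked the groupings of a trilinear monomial by volume. For bilinear functions, termwise relaxation loses a bounded factor against the convex hull when the coefficients are positive [9], and a worst-case factor of order $\sqrt n$ in $n$ variables when the signs are arbitrary [10]. Those two comparisons are pointwise. We use the maximum error, as Adams, Gupte and Xu [11] did for monomials with positive integer exponents. Belotti [12] derived envelopes of monomials with positive exponents when one ratio of two variables is bounded. He, Liu and Tawarmalani [13] related hulls of fractional functions to hulls of polynomials. Separable functions under difference constraints can also be minimized by minimum cuts after discretization [14], at a size that grows with the accuracy. We know of no earlier termwise relaxation of a product of ratios with a guarantee, relative to the joint hull, that is independent of the number of ratios.

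Our results concern the logarithm of one product on its ratio polytope, defined in (2.1).

(*i*) An optimal pairing brings the linear relaxation within a factor 120 of the two-sided error of the convex hull, for arbitrary ranges (Theorem 2.1).

(*ii*) For centered ranges, a hybrid with at most $N$ terms is within a factor $\min\{2,(\kappa+1)^2/(4\kappa)\}$ of the one-sided error of the convex envelope (Theorem 2.2). Here each numerator varies by a factor of at most $\kappa$. For $\kappa=2$, the loss is at most $9/8$.

(*iii*) For arbitrary ranges, the one-sided loss of the strongest two-variable relaxation is at most $2(N+1)$ and can be at least $N/256$ (Theorem 2.3).

Section 2 proves these results. Section 3 places the hybrid in a branch-and-bound algorithm. Section 4 shows that each of the two constructions can gain an unbounded factor, and Section 5 concludes.

## 2. Equivalent form of a product and its relaxations

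### 2.1. Equivalent transformation

Fix one product of $T$ ratios. List its numerators and denominators as $\ell_1,\dots,\ell_N$, and put $\ell_0=1$. The logarithm of the product is $g(\ell(x))$, where

$$g(y)=\sum_{k=1}^N a_k\ln y_k .$$

Let $P=\{k:a_k>0\}$ and $Q=\{k:a_k<0\}$. If all $2T$ functions are listed separately, then $\sum_k a_k=0$. Only Theorem 2.1 needs this identity. Elsewhere we may list repeated functions once and omit constants.

*Range data* are numbers $s_{kl}$, $0\le k,l\le N$, such that $\ell_k\le e^{s_{kl}}\ell_l$ on the feasible set, $s_{kk}=0$, and $s_{kl}\le s_{kj}+s_{jl}$. The exact ranges, computed by the Charnes–Cooper transformation [15], have these properties. So do any valid finite bounds after taking shortest paths.

Rescaling $\ell_k$ only adds a constant to $g$, so we assume $s_{k0}=s_{0k}=:r_k$. Define the half-widths $\rho_{kl}=(s_{kl}+s_{lk})/2$ and the sets

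$$U=\{u: u_0=0,\ u_k-u_l\le s_{kl}\ \ \forall k,l\},\qquad Y=\{(e^{u_k})_k:u\in U\}.\tag{2.1}$$

Both are polytopes, and we call $Y$ the *ratio polytope*. The triangle inequality gives

$$|r_k-r_l|\le s_{kl}\le r_k+r_l .\tag{2.2}$$

In particular, $\pm r\in U$. The points $(r_k-s_{kj})_j$ and $(s_{jl}-r_l)_j$ also lie in $U$, and both satisfy $u_k-u_l=s_{kl}$.

With convex and concave envelopes taken over $Y$, put

$$\Gamma^-=\max_Y(g-\operatorname{vex}g),\qquad \Gamma^+=\max_Y(\operatorname{cav}g-g).$$

The convex hull of the graph of $g$ has error $\Gamma=\max\{\Gamma^-,\Gamma^+\}$.

**Remark 2.1.** The polytope $Y$ is itself a feasible set with the given ranges. A convex underestimator built only from the exponents and ranges must therefore be valid on $Y$, where its error is at least $\Gamma^-$. This holds whatever linear or conic inequalities it uses. We make no comparison with the envelope over a smaller set $\ell(\chi)\subset Y$.

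Throughout, $L(t)=\ln\cosh t$.

**Lemma 2.1.** (i) For $u,u'\in U$,
$$-\Gamma^+\le\sum_k a_kL\Big(\frac{u_k-u'_k}2\Big)\le\Gamma^-.$$

(ii) Let $\omega\ge1$, $\sigma\ge0$ and $\sigma_0=u^\circ_0=0$. If $u^\circ_k-u^\circ_l+|\sigma_k-\sigma_l|/\omega\le s_{kl}$ for all $k,l$, then $\sum_k a_kL(\sigma_k)\le\omega^2\Gamma^-$.

*Proof.* The sum in (i) equals $g\big((e^u+e^{u'})/2\big)-\big(g(e^u)+g(e^{u'})\big)/2$, which gives (i).

For (ii), define $\hat\sigma_k\ge0$ by $L(\hat\sigma_k)=L(\sigma_k)/\omega^2$. Since $\tanh^2=1-e^{-2L}$ and $v\mapsto1-e^{-2v}$ is concave, $\tanh\hat\sigma_k\ge(\tanh\sigma_k)/\omega$. Hence
$$\frac{d\hat\sigma_k}{d\sigma_k}=\frac{\tanh\sigma_k}{\omega^2\tanh\hat\sigma_k}\le\frac1\omega .$$
Thus $|\hat\sigma_k-\hat\sigma_l|\le|\sigma_k-\sigma_l|/\omega$, so $u^\circ\pm\hat\sigma\in U$. Apply (i) to these two points. □

### 2.2. Relaxation technique

#### 2.2.1. Linear relaxation after re-pairing

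On $Y$, the ratio $z=y_k/y_l$ lies in $[\underline z,\bar z]=[e^{-s_{lk}},e^{s_{kl}}]$, and $y_l\le e^{r_l}$. Substituting a McCormick inequality into the secant of the logarithm gives

$$\ln z\ \ge\ h_{kl}(y):=\ln\underline z+B e^{-r_l}(y_k-\underline z\,y_l),\qquad B=\frac{\ln\bar z-\ln\underline z}{\bar z-\underline z}.\tag{2.3}$$

If $\underline z=\bar z$, we put $h_{kl}=\ln\underline z$. This is the estimate supplied by the function $\zeta$ of [1, (2.6)]. The second McCormick inequality can only improve it.

Let $q_k=\tanh r_k$, and define the costs

$$C_{kl}=\min\{q_k,q_l\}\,s_{kl}+|q_k-q_l|\max\{r_k,r_l\}.$$

We choose the pairing by solving

$$\text{TP}:\quad W=\min\Big\{\sum_{k\in P,\,l\in Q}\pi_{kl}C_{lk}:\ \pi\ge0,\ \sum_{l\in Q}\pi_{kl}=a_k,\ \sum_{k\in P}\pi_{kl}=|a_l|\Big\}.$$

Every feasible $\pi$ rewrites $g$ as $\sum\pi_{kl}\ln(y_k/y_l)$.

**Lemma 2.2.** We have $C_{kl}=\max_{u\in U}(q_ku_k-q_lu_l)$, so $C$ satisfies the triangle inequality. Moreover,

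$$C_{kl}\le2\max\{q_k,q_l\}s_{kl},\qquad (q_k+q_l)s_{kl}+|q_k-q_l|(r_k+r_l)\le3C_{kl}.\tag{2.4}$$

*Proof.* If $r_k\ge r_l$, write $q_ku_k-q_lu_l=q_l(u_k-u_l)+(q_k-q_l)u_k$. Both terms are maximized at $(r_k-s_{kj})_j$. If $r_k\le r_l$, write it as $q_k(u_k-u_l)-(q_l-q_k)u_l$ and use $(s_{jl}-r_l)_j$.

Let superscripts $+$ and $-$ denote the larger and smaller value at the indices $k,l$. Put $s=s_{kl}$ and $\Delta=q^+-q^-$. Since $(\tanh r)/r$ decreases, $q^+r^-\le q^-r^+$. With (2.2), this gives
$$\Delta r^+\le q^+s,\qquad \Delta r^-\le q^-s.$$
The first of these proves the first bound in (2.4). Since $s\le r^++r^-$, the left side of the second bound is at most
$$2q^-s+2\Delta r^++2\Delta r^-\le 2C_{kl}+q^-s+\Delta r^+=3C_{kl}.\qquad\square$$

The next lemma expresses every dual solution of TP through midpoint errors of $g$.

**Lemma 2.3.** If $\varphi_0=0$ and $\varphi_k-\varphi_l\le C_{kl}$ for all $k,l$, then $|\sum_k a_k\varphi_k|\le6(\Gamma^-+\Gamma^+)$.

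*Proof.* Let $\psi(t,\xi)=L((t+\xi)/2)-L((t-\xi)/2)$. Then $\psi(t,0)=0$ and

$$\partial_\xi\psi=\frac{\sinh t}{\cosh t+\cosh\xi},\qquad \partial_t\psi=\frac{\sinh\xi}{\cosh t+\cosh\xi}.$$

In particular, $\partial_\xi\psi\ge\frac12\tanh t$ when $|\xi|\le t$.

We have $|\varphi_j|\le C_{j0}=C_{0j}=r_j\tanh r_j$. So for each $t\ge r_j$, the equation $\psi(t,\xi)=\varphi_j/6$ has a unique solution $\xi_j(t)$ in $[-t/3,t/3]$. For $t>0$, implicit differentiation gives
$$|\xi_j'(t)|=\frac{|\sinh\xi_j(t)|}{\sinh t}\le\frac13 .$$

Put $u_j=\xi_j(r_j)$. We show that $u\in U$. Fix $k,l$ and let $R=\max\{r_k,r_l\}$. The case $R=0$ is trivial. Otherwise, by (2.4),
$$\xi_k(R)-\xi_l(R)\le\frac{C_{kl}/6}{\frac12\tanh R}\le\frac23s_{kl}.$$
Therefore $u_k-u_l\le\frac23s_{kl}+\frac13|r_k-r_l|\le s_{kl}$.

Apply Lemma 2.1(i) to the pairs $(u,-r)$ and $(r,u)$, and subtract. This gives $|\sum_k a_k\psi(r_k,u_k)|\le\Gamma^-+\Gamma^+$, and $\psi(r_k,u_k)=\varphi_k/6$. □

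**Theorem 2.1.** Suppose $\sum_k a_k=0$, and let $\pi$ be an optimal vertex of TP. For arbitrary range data, the affine function $h=\sum\pi_{kl}h_{kl}$ satisfies $h\le g$ on $Y$ and

$$\Gamma\le\max_Y(g-h)\le60(\Gamma^-+\Gamma^+)\le120\,\Gamma .$$

The pairing uses at most $N-1$ ratios. If the $T$ ratios have equal exponents and their $2T$ functions are listed separately, it is a permutation of the denominators.

*Proof.* The statements about $\pi$ are standard properties of transportation and assignment polytopes. Validity follows from (2.3). If $h\le g\le h+E$, both envelopes of $g$ lie between $h$ and $h+E$, so $\Gamma\le E$.

We first bound the error of one ratio. Let $y=e^u\in Y$ and $\eta=\ln(z/\underline z)=s_{lk}+u_k-u_l\ge0$. If $\underline z<\bar z$, then $B(z-\underline z)\ge\eta z/\bar z$, because $(1-e^{-t})/t$ decreases. By (2.2),
$$h_{kl}(y)-\ln\underline z\ge\eta\,y_ke^{-r_l}/\bar z\ge\eta\,e^{-2r_k-2r_l}.$$
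This also holds if $\underline z=\bar z$, since then $\eta=0$. As $1-e^{-2t}\le2\tanh t$, it follows that $\ln z-h_{kl}(y)\le2(q_k+q_l)\eta$. Now use
$$(q_k+q_l)(u_k-u_l)=2(q_ku_k-q_lu_l)-(q_k-q_l)(u_k+u_l),$$
together with $|u_j|\le r_j$ and (2.4). We obtain
$$\ln z-h_{kl}(y)\le6C_{lk}+4(q_ku_k-q_lu_l).$$
Summing with the weights $\pi_{kl}$ gives

$$g(y)-h(y)\le6W+4\sum_k a_kq_ku_k .\tag{2.5}$$

By Lemmas 2.2 and 2.3, the last sum is at most $6(\Gamma^-+\Gamma^+)$.

By linear programming duality, $W=-\sum_k a_k\varphi_k$ for some $\varphi$ with $\varphi_l-\varphi_k\le C_{lk}$ for $k\in P$, $l\in Q$. Put $\tilde\varphi_j=\min_{k\in P}(\varphi_k+C_{jk})$ for all $j$. Then $\tilde\varphi\le\varphi$ on $P$, $\tilde\varphi\ge\varphi$ on $Q$, and $\tilde\varphi_i-\tilde\varphi_j\le C_{ij}$ for all $i,j$. Since $\sum_k a_k=0$, we may subtract $\tilde\varphi_0$ from every entry. Lemma 2.3 then gives $W\le6(\Gamma^-+\Gamma^+)$, and (2.5) proves the upper bound. □

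#### 2.2.2. Hybrid relaxation with unequal exponents

For minimization only $\Gamma^-$ matters, and it can be much smaller than $\Gamma^+$. To approach it, we must keep the convexity supplied by the denominators.

If $\rho_{kl}=0$, then $y_k=y_l$ on $Y$. We merge such indices and add their exponents; an index merged with $0$ disappears. Thus $\rho$ is a metric. We assume $P\neq\emptyset$, since otherwise $g$ is convex.

Let $0<\alpha<\beta$ and $\gamma=\alpha/(\beta-\alpha)$. Bounding the convex function $z^{-\gamma}$ by its secant gives

$$\alpha\ln y_k-\beta\ln y_l=-(\beta-\alpha)\ln(y_lz^{-\gamma})\ \ge\ -(\beta-\alpha)\ln m_{kl}(y),\tag{2.6}$$

where
$$m_{kl}(y)=\frac{\underline z^{-\gamma}(\bar z\,y_l-y_k)+\bar z^{-\gamma}(y_k-\underline z\,y_l)}{\bar z-\underline z}$$
is linear and positive on $Y$. The right side of (2.6) is convex and is represented by one exponential cone. It is a mixed-sign counterpart of the minorant in [12, Proposition 5]. For $l=0$, we use the secant inequality $\alpha\ln y_k\ge\alpha h_{k0}(y)$ in place of (2.6).

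Put $H(t)=L(t)\coth t$ and $H(0)=0$.

**Lemma 2.4.** Let $\tau_k=\tau_l+\rho_{kl}$, where $\tau_0=0$ and $\tau_l>0$ if $l\ne0$. Take $\alpha=\coth\tau_k$ and, if $l\ne0$, $\beta=\coth\tau_l$. Then the error of the above estimate on $Y$ is at most
$$\min\{2,\cosh^2\tau_k\}\,\big(H(\tau_k)-H(\tau_l)\big).$$

*Proof.* The error vanishes at $z=\underline z$ and $z=\bar z$, so let $z$ lie strictly between them. Put $\rho=\rho_{kl}$. Write $z=\sqrt{\underline z\bar z}\;\mathbb E_\nu e^{\rho S}$, where $S\in\{-1,1\}$ has law $\nu$.

Suppose $l\ne0$, and let $t=\gamma\rho$. The error in (2.6) is
$$\alpha\ln\mathbb E_\nu e^{\rho S}+(\beta-\alpha)\ln\mathbb E_\nu e^{-tS}.$$
Let $\mu$ be the law proportional to $e^{-tS}\nu$, and put $J(x)=\ln\mathbb E_\mu e^{xS}-x\,\mathbb E_\mu S$. Since $\alpha(t+\rho)=\beta t$, the error equals

$$\alpha J(t+\rho)-\beta J(t).\tag{2.7}$$

For $l=0$, take $\mu=\nu$. The error is then $\alpha J(\rho)$.

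For $x>0$, let $\mu_x$ be the law proportional to $e^{xS}\mu$. Then $J(x)$ is the relative entropy $\mathrm{KL}(\mu\|\mu_x)$, and $J'(x)=2\,\mathrm{TV}(\mu,\mu_x)$, where TV is the total variation distance. We use the Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [16, 17].

Write $J=2L(\sigma)$ with $\sigma\ge0$. Then $J'=2\sqrt{1-e^{-J}}\,\sigma'$, so the first inequality says that $\sigma'\le1$. Hence (2.7) is at most
$$2\max_{\sigma\ge0}\{\alpha L(\sigma+\rho)-\beta L(\sigma)\}.$$
The derivative $\alpha\tanh(\sigma+\rho)-\beta\tanh\sigma$ changes sign only at $\sigma=\tau_l$, from positive to negative, because $\ln\tanh$ is strictly concave. So this bound equals $2(H(\tau_k)-H(\tau_l))$. For $l=0$, the same bound follows from $J(\rho)\le2L(\rho)$.

Next write $J=\sigma^2/2$. Pinsker's inequality again says that $\sigma'\le1$. Hence (2.7) is at most
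$$\max_\sigma\frac{\alpha(\sigma+\rho)^2-\beta\sigma^2}{2}=\frac{\rho^2}{2(\tanh\tau_k-\tanh\tau_l)}\le\frac\rho2\cosh^2\tau_k .$$
For $l=0$, the middle expression also bounds the error, since $J(\rho)\le\rho^2/2$. Finally, $L=\frac12\ln(1+\sinh^2)\le\frac12\sinh^2$, so $H'=1-L/\sinh^2\ge\frac12$. Thus $\rho/2\le H(\tau_k)-H(\tau_l)$. □

We select the pairs and their exponents by solving

$$\text{HP}:\quad V=\max\Big\{\sum_k a_kL(\tau_k):\ \tau\ge0,\ \tau_0=0,\ \tau_k-\tau_l\le\rho_{kl}\ \ (k\in P,\ l\in Q\cup\{0\})\Big\}.$$

This is a convex program in the variables $v_k=L(\tau_k)$. Its objective is then linear, and its difference constraints become
$$v_k\le v_l+\ln\big(\cosh\rho_{kl}+\sinh\rho_{kl}\sqrt{1-e^{-2v_l}}\big).$$

A maximizer $\tau$ exists, because $\tau_k\le r_k$ on $P$ and the objective tends to $-\infty$ as any $\tau_l$ with $l\in Q$ grows. It is positive on $P$, since $\rho$ is a metric. The constraints are linear in $\tau$, so the Karush–Kuhn–Tucker conditions hold. They give multipliers $\lambda_{kl}\ge0$, supported on tight constraints, with

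$$\sum_{l\in Q\cup\{0\}}\lambda_{kl}=a_k\tanh\tau_k\quad(k\in P),\qquad \sum_{k\in P}\lambda_{kl}=|a_l|\tanh\tau_l\quad(l\in Q).\tag{2.8}$$

If $l\in Q$ and $\tau_l=0$, stationarity forces all multipliers involving $l$ to vanish, so (2.8) holds there too. Choose a basic nonnegative solution of (2.8) supported on tight constraints. With the exponents of Lemma 2.4 in $m_{kl}$, define

$$\hat g(y)=\sum_{k\in P}\lambda_{k0}\coth\tau_k\;h_{k0}(y)-\sum_{\substack{k\in P,\ l\in Q\\ \lambda_{kl}>0}}\lambda_{kl}(\coth\tau_l-\coth\tau_k)\ln m_{kl}(y)+\sum_{\substack{l\in Q\\ \tau_l=0}}a_l\ln y_l .\tag{2.9}$$

**Definition 2.1.** The *asymmetry* of the range data is the least $\omega\ge1$ for which some $u^\circ\in U$ satisfies $s_{kl}-(u^\circ_k-u^\circ_l)\ge\rho_{kl}/\omega$ for all $k,l$. The data are *centered* if $\omega=1$. Equivalently, some point of $Y$ puts every ratio at the geometric mean of its two bounds.

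**Theorem 2.2.** Let $K=\min\{2,\max_{k\in P}\cosh^2r_k\}$. The function $\hat g$ is convex, has at most $N$ nonzero terms, and satisfies

$$0\le g-\hat g\le KV\le K\omega^2\,\Gamma^-\quad\text{on }Y.$$

In particular, for centered data,
$$V\le\Gamma^-\le\max_Y(g-\hat g)\le KV\le2\Gamma^-.$$

*Proof.* Each term of (2.9) is convex. The number of positive multipliers is at most $|P|+|\{l\in Q:\tau_l>0\}|$, which gives the count of terms.

By (2.8),
$$g(y)=\sum_{\lambda_{kl}>0}\lambda_{kl}\big(\coth\tau_k\ln y_k-\coth\tau_l\ln y_l\big)+\sum_{l\in Q,\ \tau_l=0}a_l\ln y_l,$$
where the term in $\ln y_l$ is omitted for $l=0$. Lemma 2.4 and a second use of (2.8) give
$$0\le g-\hat g\le K\sum\lambda_{kl}\big(H(\tau_k)-H(\tau_l)\big)=K\sum_k a_k\tanh\tau_k\,H(\tau_k)=KV.$$

It remains to bound $V$. Put $\sigma_j=\max\{0,\max_{k\in P}(\tau_k-\rho_{kj})\}$. Then $\sigma_0=0$, $\sigma\ge\tau$ on $P$, and $\sigma\le\tau$ on $Q$. Consequently,

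$$V\le\sum_k a_kL(\sigma_k),\qquad\text{and also}\qquad|\sigma_k-\sigma_l|\le\rho_{kl}\quad\text{for all }k,l.\tag{2.10}$$

Lemma 2.1(ii) now gives $V\le\omega^2\Gamma^-$. □

Note that $\cosh^2r_k=(\kappa+1)^2/(4\kappa)$ for $\kappa=e^{2r_k}$.

**Remark 2.2.** (a) Suppose the data are generated by two-sided bounds on ratios that form a spanning tree on $\{0,\dots,N\}$. Then $U$ is a parallelotope, so $\omega=1$.

(b) Suppose the data are the exact ranges over a centrally symmetric set, such as a box, on which every $\ell_k$ varies by a factor of at most $\kappa$. Then $\omega\le(1+\kappa)/2$. To see this, take $u^\circ$ at the center. The relative deviations $t_k$ of $\ell_k$ from their central values satisfy $|t_k|\le(\kappa-1)/(\kappa+1)$. For $t_k\ge t_l$,
$$\ln\frac{1+t_k}{1+t_l}=\int_{t_l}^{t_k}\frac{dt}{1+t}\le\kappa\int_{t_l}^{t_k}\frac{dt}{1-t}=\kappa\ln\frac{1-t_l}{1-t_k}.$$
By reflection through the center, the two slacks of a ratio at $u^\circ$ differ by a factor of at most $\kappa$. Their sum is $2\rho_{kl}$, which gives the claim.

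(c) The value $V$ depends only on $a$ and $\rho$, and the data $s=\rho$ are centered. So, over all instances with prescribed exponents and widths, the worst error of the hybrid is within a factor $K$ of the worst error of the convex envelope.

### 2.3. Comparison with existing relaxation methods

The convex cone inequality in [1] bounds a numerator by a concave overestimator of $zd$ on a box. The two McCormick inequalities used there already describe the concave envelope of $zd$ [6], so they imply it. This does not conflict with [1, Theorem 2.3], whose hypotheses require $(\underline z+\bar d)/2<\underline d<\sqrt{\underline z\bar d}$ and cannot hold together. Inequality (2.6) differs because it can use powers of a denominator taken from several ratios.

We now determine what any two-variable splitting can achieve without centering. Let $\mathcal R$ be the set of $(y,w)$ such that $y\in Y$ and, for all $0\le k<l\le N$,

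$$(y_k,y_l,w_k,w_l)\in\operatorname{conv}\{(y'_k,y'_l,\ln y'_k,\ln y'_l):y'\in Y\}.$$

Put $g_2(y)=\min\{\sum_k a_kw_k:(y,w)\in\mathcal R\}$. Suppose $g$ is split into pieces $\alpha\ln y_k+\beta\ln y_l$ with real coefficients, and each piece is replaced by a convex underestimator in its own two variables. By Jensen's inequality, the result is at most $g_2$. This applies to both $h$ and $\hat g$.

**Theorem 2.3.** For all exponents and range data, $\max_Y(g-g_2)\le2(N+1)\Gamma^-$. For every even $N$, there is a product of ratios with $\Gamma^->0$ and $\max_Y(g-g_2)\ge N\Gamma^-/256$.

*Proof.* *Upper bound.* Let $(y,w)\in\mathcal R$, $u=\ln y$ and $v=u-w$. Jensen's inequality gives $v\ge0$, and $v_0=0$. Define $\sigma_k\ge0$ by $v_k=4L(\sigma_k)$.

Fix $k\ne l$. There is a finitely supported random point $X\in U$, with law $\mu$, such that $\mathbb Ee^{X_j}=y_j$ and $\mathbb EX_j=w_j$ for $j=k,l$. Put
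$$D=s_{kl}-(X_k-X_l)\in[0,2\rho_{kl}],\qquad X(t)=(1-t)X_l+tX_k .$$
Let $\mu_t$ be the law proportional to $e^{X(t)}\mu$, with expectation $\mathbb E_t$. The function
$$J(t)=\ln\mathbb Ee^{X(t)}-\mathbb EX(t)=\mathrm{KL}(\mu\|\mu_t)$$
satisfies $J(0)=v_l$, $J(1)=v_k$ and $J'=\mathbb ED-\mathbb E_tD$. Jensen's inequality gives $\sum\sqrt{\mu\mu_t}\ge e^{-J/2}$. By the Cauchy–Schwarz inequality and $D^2\le2\rho_{kl}D$,

$$|J'|=\Big|\sum(\sqrt\mu-\sqrt{\mu_t})(\sqrt\mu+\sqrt{\mu_t})D\Big|\le2\sqrt{1-e^{-J/2}}\,\sqrt{2\rho_{kl}(\mathbb ED+\mathbb E_tD)} .$$

Writing $J(t)=4L(\sigma(t))$, we get $|\sigma'(t)|\le\sqrt{\rho_{kl}(\mathbb ED+\mathbb E_tD)/2}$ wherever $\sigma(t)>0$. Also,
$$\mathbb ED=s_{kl}-(w_k-w_l),\qquad\int_0^1\mathbb E_tD\,dt=s_{kl}-(u_k-u_l).$$
Let $\bar u=(u+w)/2$. Integrating and using the concavity of the square root gives

$$|\sigma_k-\sigma_l|\le\sqrt{\rho_{kl}\,(s_{kl}-\bar u_k+\bar u_l)} .$$

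Consider a simple directed cycle with total $s$-length $\Lambda$. It has at most $N+1$ arcs, each satisfying $2\rho_{kl}\le\Lambda$. The numbers $s_{kl}-\bar u_k+\bar u_l$ sum to $\Lambda$ along it. Hence $\sum|\sigma_k-\sigma_l|\le\bar\omega\Lambda$ along the cycle, where $\bar\omega=\sqrt{(N+1)/2}$.

So the arc lengths $s_{kl}-|\sigma_k-\sigma_l|/\bar\omega$ have no negative cycle. A shortest-path potential then provides the point $u^\circ$ required in Lemma 2.1(ii). Therefore $\sum_k a_kv_k\le4\bar\omega^2\Gamma^-=2(N+1)\Gamma^-$.

*Lower bound.* Fix $N=2M$. For small $\varepsilon>0$, put $\eta=4N\varepsilon$ and

$$Y=\{e^{-1}\le y_1\le e,\ \ y_1\le y_2\le\dots\le y_N\le e^\eta y_1\},\qquad g(y)=\ln\frac1{y_1}+\sum_{j=1}^M\ln\frac{y_{2j}}{y_{2j-1}} .$$

Up to rescaling the coordinates, $Y$ has the form (2.1). Let $G\in[0,\eta]$ denote the last sum, and let $A=\sum_j(y_{2j}-y_{2j-1})$. Then $G\le A/y_1\le e^\eta G$, so
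$$1-e^{-2\eta}A/y_1\ge1-e^{-\eta}G\ge e^{-G}.$$
Thus the convex function $-\ln(y_1-e^{-2\eta}A)$ underestimates $g$. Its error is
$$G+\ln(1-e^{-2\eta}A/y_1)\le(1-e^{-2\eta})G\le2\eta^2 .$$
Hence $\Gamma^-\le32N^2\varepsilon^2$.

Let $b_k=M$ for odd $k$ and $b_k=M+1$ for even $k$. For $k\ge1$, put $y_k=e^{2k\varepsilon}$, $v_k=N\varepsilon^2b_k^2/2$ and $w_k=\ln y_k-v_k$. We show that $(y,w)\in\mathcal R$ for small $\varepsilon$.

Let $S$ equal $N$ with probability $1/(N+1)$, and $-1$ otherwise. Then $\mathbb ES=0$ and $-\mathbb E\ln(1+xS)=Nx^2/2+O(x^3)$. So the equation $-\mathbb E\ln(1+xS)=v_k$ has roots $x_k^\pm=\pm\varepsilon b_k+o(\varepsilon)$.

For $1\le k<l$, choose the sign so that $\pm(b_l-b_k)\ge0$. Set $Z_j=y_j(1+x_j^\pm S)$ for $j=k,l$. Then $\mathbb EZ_j=y_j$, $\mathbb E\ln Z_j=w_j$, and
$$\ln(Z_l/Z_k)=\varepsilon\big(2(l-k)+|b_l-b_k|S\big)+o(\varepsilon)\in(0,\eta).$$
The point whose first $k$ coordinates equal $Z_k$ and whose other coordinates equal $Z_l$ therefore lies in $Y$. This verifies the condition for the pair $(k,l)$. Pairs involving $0$ follow by projection. Finally,
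$$g(y)-g_2(y)\ge\sum_k a_kv_k=\frac{N\varepsilon^2}2\big(M(2M+1)-M^2\big)\ge\frac{N^3\varepsilon^2}8\ge\frac N{256}\Gamma^- .$$
The left side is positive, so the upper bound shows that $\Gamma^->0$. □

## 3. Algorithm and global convergence

The hybrid can be used with the outcome-space branching of [1]. A node is a box $\mathcal T=[\underline z,\bar z]$ for the ratios as written. Its feasible set $\chi(\mathcal T)$ is the polytope of points in $\chi$ whose ratios lie in $\mathcal T$. Let $g_i(x)$ be the logarithm of the $i$th product, and put

$$\vartheta_i^u=\sum_j\alpha_{ij}\ln\bar z_{ij},\qquad D_i=\sum_j\alpha_{ij}\ln(\bar z_{ij}/\underline z_{ij}).$$

Let $\Phi_i$ be the secant of the exponential function on $[\vartheta_i^u-D_i,\vartheta_i^u]$, or its tangent if $D_i=0$. We assume that all convex subproblems are solved exactly.

**Algorithm 1.**

**Step 0.** Fix $\varepsilon>0$. Compute the exact range data of each product over $\chi$. Start the list with the box of ratio ranges, and set $UB=\infty$.

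**Step 1.** If the list is empty, stop. Otherwise remove a box $\mathcal T$. If $\chi(\mathcal T)=\emptyset$, repeat this step.

**Step 2.** Tighten the range data with the bounds of $\mathcal T$, and take shortest paths. If $\delta_i>0$, construct $\hat g_i$ by (2.9) and put $F_i=\delta_ie^{\hat g_i}$. If $\delta_i<0$, apply (2.9) to $-g_i$ to obtain a concave function $\check g_i\ge g_i$, and put $F_i=\delta_i\Phi_i(\check g_i)$.

**Step 3.** Minimize $\sum_iF_i$ over $\chi(\mathcal T)$, obtaining a point $\hat x$ and a value $LB$. Update $UB$ with $f(\hat x)$.

**Step 4.** If $LB<UB-\varepsilon$, bisect a longest edge of $\mathcal T$ and add both halves to the list. Return to Step 1.

**Theorem 3.1.** Let $E_i$ be the bound $KV$ of Theorem 2.2 for the $i$th estimator in Step 2, with $E_i=0$ if no relaxation is needed. Step 3 is a convex program, $LB\le\min_{\chi(\mathcal T)}f$, and

$$f(\hat x)-LB\le\sum_i|\delta_i|e^{\vartheta_i^u}\big(E_i+D_i^2/8\big),\qquad E_i\le D_i .$$

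If all $\delta_i$ are positive, then also $f(\hat x)\le e^{\max_iE_i}LB$. Algorithm 1 stops after finitely many steps with an $\varepsilon$-optimal solution.

*Proof.* Each $F_i$ is convex and at most $\delta_ie^{g_i}$. For $\delta_i>0$, we have $e^{\hat g_i}\ge e^{-E_i}e^{g_i}\ge e^{g_i}-e^{\vartheta_i^u}E_i$. For $\delta_i<0$, the function $\Phi_i$ has slope at most $e^{\vartheta_i^u}$ and interpolation error at most $e^{\vartheta_i^u}D_i^2/8$. These estimates give both bounds on $f(\hat x)$.

In (2.10), group the terms according to the written ratios. Since $L$ is 1-Lipschitz, this gives $V\le D_i/2$, and so $E_i\le D_i$.

The ratios are bounded away from zero on $\chi$, so $D_i$ tends to zero uniformly with the longest edge. Hence no box beyond a fixed depth is divided. Every nonempty box that is discarded satisfies $LB\ge UB-\varepsilon$, which proves $\varepsilon$-optimality. □

## 4. Examples

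In both examples, $\chi$ is a ratio polytope with centered data, and errors refer to $\ln f$.

**Problem 1.** Let $f=(x_3/x_2)(x_4/x_1)$ on
$$\chi=\{1\le x_1,x_2\le2,\ \ x_1\le x_3\le e^\varepsilon x_1,\ \ x_2\le x_4\le e^\varepsilon x_2\}.$$
The point $(\frac32,\frac32,\frac32,\frac32)$ is the midpoint of $(1,\frac32,1,\frac32)$ and $(2,\frac32,2,\frac32)$. Every convex underestimator of $\ln(x_3/x_2)$ therefore has error at least $\ln(3/\sqrt8)>0.058$ there. The same holds for $\ln(x_4/x_1)$. So any convex relaxation of the two logarithms as written has error above $0.11$.

On the other hand, $0\le\ln f\le2\varepsilon$, so $\Gamma\le2\varepsilon$. The linear relaxation of Theorem 2.1 has error $O(\varepsilon)$.

**Problem 2.** Let $f=(x_1/x_2)(1/x_2)$ on
$$\chi=\{e^{-1}\le x_2\le e,\ \ e^{-\varepsilon}x_2\le x_1\le e^\varepsilon x_2\}.$$
Every rewriting of $f$ in ratios of $1,x_1,x_2$ has the form
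$$\ln f=\theta\ln(x_1/x_2)+(1-\theta)\ln x_1-(2-\theta)\ln x_2,\qquad\theta\in\mathbb R .$$
Consider the midpoint of the two points with $\ln x=\pm(1+\varepsilon,1)$. If $\theta\ge\frac12$, any convex underestimator of the first term has error at least $\frac12(L(1+\varepsilon)-L(1))$ there. If $\theta<\frac12$, the second term contributes at least $\frac12L(1+\varepsilon)$. In both cases, the termwise error is at least $\frac\varepsilon2\tanh1>\varepsilon/3$.

Inequality (2.6) with $\alpha=1$ and $\beta=2$ gives
$$f(x)\ge\frac1{2x_2\cosh\varepsilon-x_1}.$$
This bound is represented by one rotated second-order cone, and its logarithmic error is at most $2L(\varepsilon)\le\varepsilon^2$. Hence $\Gamma^-\le\varepsilon^2$, and the hybrid (2.9) has error at most $2\varepsilon^2$. It improves on every such rewriting by a factor of at least $1/(6\varepsilon)$.

## 5. Conclusions

For the logarithm of a product of ratios on its ratio polytope, a suitable pairing brings the standard linear relaxation within a constant factor of the maximum error of the convex hull. Pairing with unequal exponents comes within a factor two of the convex envelope when the ranges are centered. Without centering, a one-sided loss of order $N$ is unavoidable for two-variable splittings.

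We have not optimized the constants 120 and 2, and we make no claim about running times in practice. It remains open whether a relaxation of size polynomial in $N$, with cones in more than two variables, can come within a constant factor of $\Gamma^-$ for arbitrary ranges.

## References

1. X. Jing, Y. Gao, X. Huang, A hybrid relaxation method for solving generalized linear fractional programs, *J. Ind. Manag. Optim.*, **22** (2026), 581–611.
2. H. W. Jiao, Y. L. Shang, Two-level linear relaxation method for generalized linear fractional programming, *J. Oper. Res. Soc. China*, **11** (2023), 569–594.
3. Y. L. Gao, B. Zhang, Output-space branch-and-bound reduction algorithm for generalized linear fractional-multiplicative programming problem, *Chaos Soliton. Fract.*, **175** (2023), 113924.
4. H. W. Jiao, B. B. Li, Y. L. Shang, An outer space approach to tackle generalized affine fractional program problems, *J. Optim. Theory Appl.*, **201** (2024), 1–35.
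5. G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, *Math. Program.*, **10** (1976), 147–175.
6. F. A. Al-Khayyal, J. E. Falk, Jointly constrained biconvex programming, *Math. Oper. Res.*, **8** (1983), 273–286.
7. Z. S. Hou, S. Y. Liu, A spatial branch-reduction-bound algorithm for solving generalized linear fractional problems globally, *Chaos Soliton. Fract.*, **176** (2023), 114144.
8. E. Speakman, J. Lee, Quantifying double McCormick, *Math. Oper. Res.*, **42** (2017), 1230–1253.
9. J. Luedtke, M. Namazifar, J. Linderoth, Some results on the strength of relaxations of multilinear functions, *Math. Program.*, **136** (2012), 325–351.
10. N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, *Math. Program.*, **162** (2017), 523–535.
11. W. Adams, A. Gupte, Y. Xu, Error bounds for monomial convexification in polynomial optimization, *Math. Program.*, **175** (2019), 355–393.
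12. P. Belotti, Convex envelopes of bounded monomials on two-variable cones, arXiv:2308.12650.
13. T. He, S. Liu, M. Tawarmalani, Convexification techniques for fractional programs, arXiv:2310.08424.
14. R. K. Ahuja, D. S. Hochbaum, J. B. Orlin, A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem, *Algorithmica*, **39** (2004), 189–208.
15. A. Charnes, W. W. Cooper, Programming with linear fractional functionals, *Nav. Res. Logist. Q.*, **9** (1962), 181–186.
16. J. Bretagnolle, C. Huber, Estimation des densités: risque minimax, *Z. Wahrsch. Verw. Gebiete*, **47** (1979), 119–137.
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
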